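\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\col}{\operatorname{col}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{defin}{\bf Definition}
\newtheorem{problem}{\bf Problem}

\begin{document}
\title{A Short Proof of Linear Cooperative Output Regulation via
Distributed Internal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Huang showed that a distributed internal model with a Riccati gain
achieves cooperative output regulation for multi-input multi-output linear
followers. The followers share a stabilizable model that satisfies the usual
rank condition at the eigenvalues of the exosystem, and the static digraph has
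a spanning tree rooted at the leader. The existing proof uses a modal
decomposition of the network for stability and a steady-state analysis by
Sylvester equations for regulation. We prove the same theorem, for the whole
range of the coupling gain, without either. First, one differential identity
expresses the tracking error as an output of the unforced closed-loop system.
Second, one real Lyapunov inequality shows that this system is stable. The
proof applies to every positive definite solution of the strict Riccati
inequality. With the observer error neglected, as in the original work, we also
obtain the five rank lemmas for the associated learning algorithms from a
single identity.
\end{abstract}

\section{Introduction}

In the cooperative output regulation problem (CORP), a group of followers must
track references and reject disturbances generated by a leader, while each
follower communicates only with its neighbors. The internal model principle
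\cite{Da,FW,huang} is well suited to this task because it needs no feedforward
term computed from an exact model. Distributed versions of it were developed in
\cite{wang,su,cai}.

Reference \cite{gao} combined the distributed internal model with policy
iteration (PI) and value iteration (VI) \cite{jiang,bian} to treat unknown
single-input single-output followers over acyclic graphs. Lin and Huang
\cite{LH} extended this design to multi-input multi-output followers over
graphs with cycles. Their main theorem, \cite[Theorem~2]{LH}, states that a
gain obtained from one Riccati equation solves the CORP. Their learning
algorithms compute this gain from data.

However, the proof of that theorem rests on two rather long arguments.
Stability is referred to \cite[Lemma~9.3]{cai}. That method puts the graph
matrix in Jordan form, permutes the state to obtain a block triangular matrix,
rescales each complex diagonal block, and applies a Riccati gain margin lemma
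to it. Regulation is referred to \cite[Lemma~1.27]{huang}. There one constructs
the steady state from a Sylvester equation and proves that the error vanishes
on it, and one then subtracts it from the state. Both arguments are written
out for systems with delays in \cite{lu}, and for output feedback in the recent
paper \cite{HLH}.

This paper removes both arguments. Let $\mu$ be the minimal polynomial of the
exosystem matrix. First, the operator $\mu(d/dt)$ deletes the exogenous signal
from the closed-loop equations, and it also recovers the input of the internal
model from its state. Hence stability implies regulation, and no steady state
has to be found. Second, in the variables that the controllers actually use,
the whole network has a Lyapunov matrix of product form. Hence no decomposition
into modes is needed.

The devices we use have earlier sources. Differentiating away the exogenous
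signal is the classical error-space idea for servomechanisms \cite{YW,FPE}.
Reference \cite{CM} differentiates the internal model in a similar way for
polynomial exosystems, but applies the result to a steady state obtained from a
Sylvester equation. Riccati gains for directed networks are due to
\cite{tuna,zhang}, and a Lyapunov inequality for a shifted Laplacian appears in
the consensus literature, for example in \cite{jun}. Our contribution is to
combine these devices into a short and complete proof of \cite[Theorem~2]{LH}.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} contains the
entire proof. Section~\ref{sec4} applies the result to the learning algorithms
of \cite{LH}, and Section~\ref{sec5} concludes.

\textbf{Notation} We write $\spec(A)$ for the spectrum of $A$, $\otimes$ for
the Kronecker product, $\col$ for vertical stacking, and $\partial=d/dt$. The
symbol $|\cdot|$ stands for the modulus of a number or the spectral norm of a
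matrix. Inequalities between real symmetric matrices refer to definiteness.

\section{Preliminary}\label{sec2}

The setting is that of \cite{LH}. The leader and the followers $i=1,\dots,N$
obey
\begin{equation}\label{plant}
\begin{aligned}
\dot v&=Sv, & y_0&=-Fv,\\
\dot x_i&=Ax_i+Bu_i+E_iv, & y_i&=Cx_i,
\end{aligned}
\end{equation}
with $v\in\mathbb R^q$, $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and
$y_i\in\mathbb R^p$. The tracking errors are $e_i=y_i-y_0=Cx_i+Fv$.

The network is a static digraph on $\{0,\dots,N\}$ without self-loops, in which
node $0$ is the leader. The weight $a_{ij}$ is positive if there is an edge
from $j$ to $i$, and is zero otherwise. Let $H\in\mathbb R^{N\times N}$ have
the entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $i\ne j$.

\begin{problem}\label{p1}
Find a distributed control law that makes the closed loop exponentially stable
when $v=0$, and drives every $e_i$ to zero from all initial conditions of the
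leader, the followers and the controllers.
\end{problem}

\begin{assmp}\label{a1}
$(A,B)$ is a stabilizable pair.
\end{assmp}

\begin{assmp}\label{a2}
The matrix $\left[\begin{smallmatrix}A-sI&B\\C&0\end{smallmatrix}\right]$ has
full row rank at each $s\in\spec(S)$.
\end{assmp}

\begin{assmp}\label{a3}
Every follower can be reached from node $0$ along a directed path.
\end{assmp}

These are Assumptions 1, 3 and 4 of \cite{LH}. The remaining assumption there,
that $S$ has no eigenvalue with negative real part, is known to be inessential
\cite[Remark~1]{HLH}, and we do not use it.

\begin{defin}
Let $\mu$ be the monic minimal polynomial of $S$, and let $\kappa$ be its
degree. A minimal $p$-copy internal model is a pair $G_1=I_p\otimes\beta$,
$G_2=I_p\otimes\sigma$, where $\beta\in\mathbb R^{\kappa\times\kappa}$ has
characteristic polynomial $\mu$, $\sigma\in\mathbb R^\kappa$, and
$(\beta,\sigma)$ is controllable.
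\end{defin}

Fix such a pair and positive numbers $d_1,\dots,d_N$. Put
$D=\operatorname{diag}(d_1,\dots,d_N)$ and $L=[l_{ij}]=DH$. With the convention
$x_0=0$, follower $i$ can measure
\begin{align*}
\hat x_i&=d_i\sum_{j=0}^Na_{ij}(x_i-x_j)=\sum_{j=1}^Nl_{ij}x_j,\\
\hat e_i&=d_i\sum_{j=0}^Na_{ij}(y_i-y_j)=\sum_{j=1}^Nl_{ij}e_j.
\end{align*}
The control law, with gain $K=[K_x,K_z]$, is
\begin{equation}\label{law}
u_i=K_x\hat x_i+K_zz_i,\qquad \dot z_i=G_1z_i+G_2\hat e_i.
\end{equation}
The choice $d_i=1/h_{ii}$ gives the normalized law of \cite{LH}, and $d_i=1$
gives the law of \cite{su}. To specify the gain, set
\begin{gather*}
Y=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\qquad
J=\begin{bmatrix}B\\0\end{bmatrix},\\
\Ric(P)=Y^TP+PY-PJJ^TP.
\end{gather*}

Apart from elementary linear algebra, we use three textbook facts \cite{ZDG},
on which the existing proof also depends.
\begin{itemize}
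\item[(F1)] \emph{Lyapunov's theorem.} A real square matrix $M$ is Hurwitz if
and only if $M^TX+XM<0$ for some $X>0$. In that case, for every $Q>0$, the
equation $M^TX+XM=-Q$ has exactly one solution, and it is positive definite.
\item[(F2)] \emph{The Hautus test.} A pair $(A_0,B_0)$ is controllable if and
only if $wA_0=sw$ and $wB_0=0$ force $w=0$, for all complex rows $w$ and all
$s\in\mathbb C$. It is stabilizable if and only if this holds for $\re s\ge0$.
\item[(F3)] If $(Y,J)$ is stabilizable, the Riccati equation $\Ric(P)=-I$ has
exactly one positive definite solution $P^*$.
\end{itemize}

\section{Cooperative Output Regulation without Sylvester Equations}\label{sec3}

The first lemma only ensures that the gain of \cite{LH} exists. Its two
arguments are standard (cf.\ \cite{taussky} and \cite[Lemma~1.26]{huang}), and
we include them for completeness.

\begin{lem}\label{lem1}
Under Assumptions \ref{a1}--\ref{a3}, every eigenvalue of $L$ has positive real
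part, and $(Y,J)$ is stabilizable. In particular, $L$ is invertible and $P^*$
exists.
\end{lem}

\begin{proof}
Suppose that $Lw=\lambda w$ with $w\neq0$ and $\re\lambda\le0$, and put
$w_0=0$. At any node $i$ where $|w_i|$ is maximal,
\[
h_{ii}|w_i|\le\Big|\Big(h_{ii}-\frac{\lambda}{d_i}\Big)w_i\Big|
\le\sum_{j=0}^Na_{ij}|w_j|\le h_{ii}|w_i|.
\]
Thus $|w_j|$ is also maximal whenever $a_{ij}>0$. Following a path back to node
$0$ contradicts $w_0=0$.

Next let $[a,b]Y=s[a,b]$ and $[a,b]J=0$ with $\re s\ge0$, that is,
\[
[a,\;bG_2]\begin{bmatrix}A-sI&B\\C&0\end{bmatrix}=0,\qquad bG_1=sb.
\]
If $b\ne0$, then $s\in\spec(G_1)=\spec(S)$, so $bG_2=0$ by
Assumption~\ref{a2}. This contradicts the controllability of $(G_1,G_2)$. Hence
$b=0$, and then $a=0$ by Assumption~\ref{a1}. Now apply (F2) and (F3).
\end{proof}

Since $L$ is invertible, the vectors $\zeta_i=\col(\hat x_i,z_i)$ form a system
of coordinates for the closed loop. We have $u_i=K\zeta_i$, so \eqref{plant}
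and \eqref{law} give
\[
\dot\zeta_i=Y\zeta_i+\sum_{j=1}^Nl_{ij}
\left(JK\zeta_j+\begin{bmatrix}E_j\\G_2F\end{bmatrix}v\right).
\]
Therefore $\zeta=\col(\zeta_1,\dots,\zeta_N)$ satisfies, for a constant matrix
$R$,
\begin{equation}\label{closed}
\dot\zeta=M\zeta+Rv,\qquad M=I_N\otimes Y+L\otimes JK.
\end{equation}

\begin{lem}\label{lem2}
If $L$ is invertible and $M$ is Hurwitz, then \eqref{law} solves
Problem~\ref{p1}, and the errors decay exponentially.
\end{lem}

\begin{proof}
Stability for $v=0$ is immediate from \eqref{closed}. For general $v$, all
signals are smooth and $\mu(\partial)v=\mu(S)v=0$. Thus
$\chi=\mu(\partial)\zeta$ satisfies $\dot\chi=M\chi$, and its subvectors
$\mu(\partial)z_i$ decay exponentially.

By controllability, there is a row $c$ with
\[
c\,[\sigma,\beta\sigma,\dots,\beta^{\kappa-1}\sigma]=[0,\dots,0,1].
\]
Put $T=I_p\otimes c$. Then $TG_1^kG_2=0$ for $0\le k<\kappa-1$, and
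$TG_1^{\kappa-1}G_2=I_p$. Differentiating $Tz_i$ repeatedly along \eqref{law}
gives
\begin{align*}
T\partial^kz_i&=TG_1^kz_i\qquad(0\le k<\kappa),\\
T\partial^\kappa z_i&=TG_1^\kappa z_i+\hat e_i.
\end{align*}
Add these equations with the coefficients of $\mu$. Since $\mu(G_1)=0$ by the
Cayley--Hamilton theorem,
\begin{equation}\label{key}
\hat e_i=T\mu(\partial)z_i.
\end{equation}
So every $\hat e_i$ decays exponentially, and the same is true of
$e_i=\sum_j(L^{-1})_{ij}\hat e_j$.
\end{proof}

With $d_i=1/h_{ii}$ and $P=P^*$, the next statement is \cite[Theorem~2]{LH}.
With $d_i=1$ and $P=P^*$, it is \cite[Theorem~1]{LH}.

\begin{thm}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let
\begin{equation}\label{omega}
0<\omega\le2\re\lambda\quad\text{for all }\lambda\in\spec(L).
\end{equation}
Let $P=P^*$ or, more generally, let $P>0$ satisfy $\Ric(P)<0$. Then the control
law \eqref{law} with
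\begin{equation}\label{gain}
K=-\omega^{-1}J^TP
\end{equation}
solves Problem~\ref{p1}, and the errors decay exponentially.
\end{thm}

\begin{proof}
Write $\Sigma=PJJ^TP\ge0$. Since $\Ric(P)<0$, there is $\theta\in(0,1)$ with
$Y^TP+PY-\theta\Sigma<0$. By \eqref{omega}, the matrix
$\frac{\theta\omega}{2}I-L$ is Hurwitz, so (F1) gives $\Pi>0$ with
$L^T\Pi+\Pi L>\theta\omega\Pi$. Take $X=\Pi\otimes P$. Kronecker products of
positive (semi)definite matrices are positive (semi)definite, and
$PJK=-\omega^{-1}\Sigma$. Hence $X>0$ and
\begin{align*}
&M^TX+XM\\
&\quad=\Pi\otimes(Y^TP+PY)-\omega^{-1}(L^T\Pi+\Pi L)\otimes\Sigma\\
&\quad\le\Pi\otimes(Y^TP+PY-\theta\Sigma)<0.
\end{align*}
Thus $M$ is Hurwitz by (F1), and Lemma~\ref{lem2} applies.
\end{proof}

\begin{rem}
The factor $\theta$ allows equality in \eqref{omega} even when $L$ is not
diagonalizable. Also, the proof of Lemma~\ref{lem2} does not use the structure
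of $M$. The conclusion therefore persists when the followers use different
gains, all sufficiently close to \eqref{gain}.
\end{rem}

\begin{rem}
In \cite{LH}, the eigenvalues of $DH$ are located by noting that those of $H$
have positive real parts and that $D$ is positive diagonal. This inference
needs the special structure of $H$. For instance,
$\left[\begin{smallmatrix}-1&2\\-2&3\end{smallmatrix}\right]$ has spectrum
$\{1\}$, while its product with $\operatorname{diag}(4,1)$ has negative trace.
Lemma~\ref{lem1} settles the point by treating $DH$ directly.
\end{rem}

TABLE~\ref{tab} lists the steps that follow Lemma~\ref{lem1} in the existing
proof and in the present one.

\begin{table}[!ht]
\caption{Comparison of the Two Proofs}\label{tab}
\centering
\begin{tabular}{|l|p{3.5cm}|p{2.3cm}|}\hline
Goal & Method of \cite{LH,cai,HLH} & This paper\\ \hline
Stability & Jordan form, permutation to block triangular form, rescaling of
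each block, complex gain margin lemma
& Coordinates \eqref{closed}, Lyapunov matrix $\Pi\otimes P$\\ \hline
Regulation & Solvability of a Sylvester equation, the lemma that
$ZS=G_1Z+G_2V$ forces $V=0$, subtraction of the steady state
& Identity \eqref{key}\\ \hline
\end{tabular}
\end{table}

\section{Application to the PI and VI Algorithms}\label{sec4}

This section is not needed for Theorem~\ref{thm1}. It shows that the
data-driven results of \cite{LH} also have short proofs. Take $d_j=1/h_{jj}$
for all $j$. Fix a follower $i$, and drive it by a locally bounded measurable
input $u$. Then $\xi=\col(x_i,z_i)\in\mathbb R^r$, where $r=n+p\kappa$, obeys
\begin{equation}\label{local}
\dot\xi=Y\xi+Ju+\bar Ev+\gamma.
\end{equation}
Here $\bar E=\col(E_i,0)$, and the signal
$\gamma=-\col(0,d_iG_2\sum_{j=0}^Na_{ij}y_j)$ is measured. The follower records
$\xi$, $u$, $\gamma$ and an estimate $\eta$ of $v$ on the intervals determined
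by $t_0<\dots<t_s$.

\begin{assmp}\label{a4}
$E_i\eta=E_iv$ on $[t_0,t_s]$.
\end{assmp}

This holds exactly if the follower measures $v$. Otherwise it is the
idealization made in \cite[Remark~4]{LH}, where the decaying observer error is
dropped. We do not analyze that error.

For symmetric $W,Q\in\mathbb R^{r\times r}$, and for
$U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{q\times r}$, the data define
two linear maps into $\mathbb R^s$, with components
\begin{align*}
\Delta_\ell(W)&=\big[\xi^TW\xi\big]_{t_{\ell-1}}^{t_\ell}
-2\int_{t_{\ell-1}}^{t_\ell}\gamma^TW\xi\,dt,\\
\Gamma_\ell(Q,U,V)&=\int_{t_{\ell-1}}^{t_\ell}
(\xi^TQ+2u^TU+2\eta^TV)\xi\,dt.
\end{align*}
In this notation, the three rank conditions of \cite{LH} read as follows.
\begin{itemize}
\item[(R1)] $\Gamma$ is injective.
\item[(R2)] $\Gamma$ is injective on the triples in which the last $p\kappa$
columns of $U$ and $V$ vanish.
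\item[(R3)] $\Gamma$ is injective on the triples $(Q,0,0)$.
\end{itemize}
Indeed, each rank tested in \cite{LH} is the dimension of the image of the
indicated space, and the value required there is the dimension of that space.
Clearly (R1) implies (R2), and (R2) implies (R3).

Each of the five learning equations of \cite{LH} is an instance of
\begin{equation}\label{learn}
\Gamma(Q,U,V)=\Delta(W).
\end{equation}
The next lemma is the computation of \cite{jiang}, carried out once for an
arbitrary $W$.

\begin{lem}\label{lem3}
Under Assumption~\ref{a4}, equation \eqref{learn} is equivalent to
\begin{equation}\label{resid}
\Gamma(Q-Y^TW-WY,\;U-J^TW,\;V-\bar E^TW)=0.
\end{equation}
\end{lem}

\begin{proof}
Integrating the derivative of $\xi^TW\xi$ along \eqref{local} gives
$\Delta(W)=\Gamma(Y^TW+WY,J^TW,\bar E^TW)$.
\end{proof}

Under Assumption~\ref{a4}, we now check that each learning equation has exactly
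one solution. Its coefficient matrix then has full column rank, which is the
assertion of \cite[Lemmas~3--7]{LH}.

\subsection{PI-based Approach}\label{secpi}

Suppose that $Y_k=Y+JK_k$ is Hurwitz. The PI step solves \eqref{learn} for
$(W,U,V)$, with
\[
Q=-(K_k^TU+U^TK_k+I+K_k^TK_k),
\]
and sets $P_k=W$ and $K_{k+1}=-U$. Under (R1), equation \eqref{resid} says
exactly that $U=J^TW$, $V=\bar E^TW$ and
\begin{equation}\label{klein}
Y_k^TW+WY_k=-I-K_k^TK_k.
\end{equation}
This is Kleinman's step \cite{kleinman}. By (F1), it has a unique solution
$P_k$, and $P_k>0$. Completing the square in \eqref{klein} gives
\begin{equation}\label{square}
\Ric(P_k)=-I-(K_k-K_{k+1})^T(K_k-K_{k+1})<0.
\end{equation}
Since $Y_{k+1}^TP_k+P_kY_{k+1}\le\Ric(P_k)$, the matrix $Y_{k+1}$ is Hurwitz.
So if $Y+JK_0$ is Hurwitz, these conclusions hold for all $k$.

\subsection{VI-based Approach}

The VI step sets $W=P_k$ and solves \eqref{learn} for $(Q,U,V)$. Under (R1),
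equation \eqref{resid} shows that the only solution is
\[
(Q,U,V)=(Y^TP_k+P_kY,\;J^TP_k,\;\bar E^TP_k).
\]
This yields $\Ric(P_k)=Q-U^TU$. The next iterate is
$P_k+\epsilon_k(\Ric(P_k)+I)$, where $\epsilon_k$ is a step size. If this
matrix leaves a prescribed set of positive semidefinite matrices, the algorithm
resets it to $P_0>0$. The algorithm returns $P_k$ only when
$|\Ric(P_k)+I|<\varepsilon$ for a given tolerance $\varepsilon$.

\subsection{The Improved Algorithms}\label{secimp}

The improved algorithms of \cite{LH} first solve \eqref{learn} with $W=I$,
$U=[U_1,0]$ and $V=[V_1,0]$, where the zero blocks have $p\kappa$ columns. The
matrices $J^T$ and $\bar E^T$ have the same zero columns. So under (R2),
equation \eqref{resid} gives the unique solution $Q=Y^T+Y$, $U_1=B^T$,
$V_1=E_i^T$.

They then run PI or VI with $U=J^TW$ and $V=\bar E^TW$ substituted. The last two
arguments in \eqref{resid} now vanish, so (R3) suffices for the conclusions of
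the previous two subsections.

\begin{thm}\label{thm2}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{omega} hold. Assume (R2), and
assume (R1) if the original rather than the improved iterations are used. Then
\eqref{law}, with the gain \eqref{gain} at all followers, solves
Problem~\ref{p1} when $P$ is any of the following matrices computed from data:
\begin{enumerate}
\item any PI iterate $P_k$, provided that $Y+JK_0$ is Hurwitz;
\item the matrix returned by VI, if it stops with tolerance $\varepsilon\le1$;
\item $P^*$ itself, which the data determine without an initial stabilizing
gain.
\end{enumerate}
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm1}. In case 1), we have $P_k>0$ and \eqref{square}. In
case 2), $P\ge0$ and the stopping test gives $\Ric(P)<0$. Moreover, $Pw=0$
implies $w^T\Ric(P)w=0$ and hence $w=0$, so $P>0$.

For case 3), Section~\ref{secimp} shows that the data determine $J$, as well as
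$Y^TW+WY$ for every symmetric $W$. Let $W$ have a one in position $(j,j)$ and
zeros elsewhere. Then row $j$ of $Y^TW+WY$ is row $j$ of $Y$ with its $j$th
entry doubled. So the data determine $Y$, and with it $P^*$.
\end{proof}

\begin{rem}
The learned iterates coincide with the model-based ones, so the convergence
results of \cite{kleinman,bian} apply to them just as in \cite{LH}. We neither
reprove nor use those results. Case 3) has a known counterpart in discrete
time, where data that determine the optimal gain also identify the system,
apart from a degenerate case \cite{waarde}.
\end{rem}

\section{Conclusions}\label{sec5}

We have given a short proof of the main theorem of \cite{LH} under
Assumptions \ref{a1}--\ref{a3}, with no loss in the range of the gain.
Regulation follows from the identity \eqref{key}, and stability follows from
the Lyapunov matrix $\Pi\otimes P$. The proof needs only a strict Riccati
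inequality. Consequently, under the rank conditions of \cite{LH} and with the
observer error neglected, every PI iterate obtained from a stabilizing initial
gain already yields a controller that solves the CORP.

\end{document}
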